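# A Short Analysis of Approximate Inference in Weakly Dependent Belief Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Dagum and Chavez showed that their algorithm $\mathcal D$-BNRAS approximates inference in a belief network in time polynomial in the network's dependence value $\mathcal D$. Their proof routes paths through a hypercube to bound the conductance of a Gibbs sampler, and then appeals to the Jerrum–Sinclair inequality. We give a proof that needs neither step. The joint probability lies within a factor $\mathcal D$ of a product of one-node weights, and a least-squares error can only grow when its weights grow. These two facts reduce the problem to independent nodes, where it is a union bound. We recover both the conductance bound and the run time, for the same chain and the same algorithm. The run time improves from quartic to linear in $\mathcal D$, and the new conductance bound is optimal to within a factor of four.**

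## I. Introduction

A belief network specifies a joint distribution through one table of conditional probabilities for each node. Although this description is compact, computing a posterior probability from it is NP-hard [2], and so is approximating one [5]. Guarantees for simulation algorithms must therefore depend on some property of the network.

Dagum and Chavez [3] identified such a property, the *dependence value* $\mathcal D$. Their algorithm $\mathcal D$-BNRAS draws its trials from a Markov chain on the instantiations of the $n$ unobserved nodes. Their main result has two parts. First, the chain has conductance

$$\Phi\ \ge\ \frac{p_0}{2\mathcal D^2}, \tag{1}$$

where $p_0$ is its least positive transition probability [3, Theorem 3]. Second, the algorithm estimates the joint probability of the evidence and $p$ query nodes, with relative error $\epsilon$ and failure probability $\delta$, in

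$$16^2(n-p)^3\,\frac{\mathcal D^4}{\epsilon^2p_0^2}\,\log\frac{6}{\epsilon\Pi}\,\log\frac2\delta \tag{2}$$

transitions, where $\Pi$ is the least posterior probability of an instantiation [3, (16)]. (The first logarithm is printed there as $\log\frac{\epsilon}{6\Pi}$. We give the form that follows from [3, (11)].)

The proof in [3] joins each pair of states by a path, encodes the paths through an edge by an injection, and compares the probabilities of four states factor by factor. It then imports the theorem of Jerrum and Sinclair [12] that converts conductance into convergence. We replace all of this by one line of three inequalities, displayed in (7). We obtain $\Phi\ge 1/(4n\mathcal D)$, and a run time that is linear in $\mathcal D$ and does not involve $p_0$. The only outside results used are the spectral theorem for symmetric matrices and tail bounds for coin tosses.

The ideas behind (7) are classical, and we do not claim them. Its outer inequalities are the perturbation argument of Holley and Stroock [11]. Its middle inequality is that of Efron and Stein [9], which we prove by a short form of their orthogonal decomposition. The view of Gibbs updates as projections is also standard [8].

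The closest arguments we know are those of Caputo, Menz, and Tetali [1, Lemma 2.2] and of De Sa *et al.* [7]. Both could be adapted to this setting. The first starts from the tensorization of entropy, makes three changes of measure, and reaches variances by linearization. The second deletes the factors of a graphical model inductively, using separate lemmas for deletion and for disconnected graphs. Both lose the cube of the perturbation ratio. By working with unnormalized least-squares errors, we avoid entropy, induction, and any comparison of conditional distributions, and we lose the ratio only once.

If one asks only for *some* efficient approximation scheme, the later bounded-variance algorithm of Dagum and Luby [6], [14] supplies one, for a larger class of networks. It is a form of likelihood weighting, and gives no information about (1) or about $\mathcal D$-BNRAS. Section III-F proves this weaker conclusion in one paragraph.

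## II. Background

Let $B$ be a binary-valued belief network with unobserved nodes $X_1,\dots,X_n$ and observed nodes $X_{n+1},\dots,X_r$, whose values form the evidence $\xi$. As in [3], all conditional probabilities are positive. Logarithms are natural.

Let $\Omega=\{0,1\}^n$. For $y\in\Omega$ and $i>n$, the symbol $y_i$ denotes the observed value of $X_i$. Let $t_i(y)$ be the table entry for $X_i=y_i$ given the values of its parents in $y$. Then

$$w(y):=\Pr[y,\xi]=\prod_{i=1}^r t_i(y).$$

The posterior distribution is $\pi=w/\Pr[\xi]$, and $\Pi=\min_y\pi(y)$.

### A. Dependence Value

An unobserved node has two possible values, and an observed node has one. For each possible value $s$ of $X_i$, let $l_i(s)$ and $u_i(s)$ be the minimum and maximum of $t_i(y)$ subject to $y_i=s$.

*Definition:* The *dependence value* of $(B,\xi)$ is

$$\mathcal D=\prod_{i=1}^r\lambda_i,\qquad \lambda_i=\max_s\frac{u_i(s)}{l_i(s)}.$$

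The pair $(B,\xi)$ is an *$f$-dependence network* if $\mathcal D\le f(n)$.

In [3], the products for $w$ and $\mathcal D$ display only the unobserved nodes. An observed node with unobserved parents also contributes a factor, and we count it with the same $\lambda_i$ as Dagum and Horvitz [4]. If the shorter products are taken as the definitions, Section III holds with the factors $i>n$ omitted.

Fixing the values of further nodes restricts $w$ to a subcube. This cannot increase any $\lambda_i$, and it cannot decrease $\Pi$.

*Lemma 1:* The product weight $q(y)=\prod_{i=1}^r u_i(y_i)$ satisfies $w\le q\le\mathcal D w$.

*Proof:* Multiply the inequalities $t_i(y)\le u_i(y_i)\le\lambda_i t_i(y)$. □

### B. Randomized Approximation Schemes

Let $0<\epsilon,\delta\le1$. An *$(\epsilon,\delta)$-estimate* of $\phi>0$ is a random number that lies in $[\phi/(1+\epsilon),\,\phi(1+\epsilon)]$ with probability at least $1-\delta$. A *randomized approximation scheme* (RAS) produces such an estimate for any given $\epsilon$ and $\delta$.

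Number the nodes so that the query is $X_1=x_1,\dots,X_p=x_p$, and write $\phi_k=\Pr[x_1,\dots,x_k,\xi]$. The desired inference is $\phi_p/\phi_0$. Since $(1+\epsilon/3)^2\le1+\epsilon$, the ratio of $(\epsilon/3,\delta/2)$-estimates of $\phi_p$ and $\phi_0$ is an $(\epsilon,\delta)$-estimate of the inference. It therefore suffices to estimate $\phi_p$ for $0\le p<n$. The value $\phi_n$ is a product of table entries.

We use the Chernoff–Hoeffding bounds [10], [13]. If $\mu$ is the fraction of successes in $N$ independent trials with success probability $\rho$, and $0<\eta<1$, then

$$\Pr[\,|\mu-\rho|>\eta\,]\le2e^{-2N\eta^2},\qquad \Pr[\,|\mu-\rho|>\eta\rho\,]\le2e^{-N\rho\eta^2/3}. \tag{3}$$

## III. The Algorithm and Its Analysis

We first describe the chain and the algorithm of [3]. We then prove one inequality for the chain, and read off its convergence rate, its conductance, and the run time.

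### A. The Trial Generator

Let $y^i$ denote $y$ with coordinate $i$ flipped. The chain $\mathcal{MC}$ moves from $y$ to $y^i$ with probability

$$P(y,y^i)=\frac1{2n}\cdot\frac{\pi(y^i)}{\pi(y)+\pi(y^i)},\qquad 1\le i\le n,$$

and otherwise stays at $y$. Because $P(y,y^i)+P(y^i,y)=1/(2n)$, we have $p_0\le1/(4n)$.

A positive weight $v$ on $\Omega$ defines the inner product $\langle g,h\rangle_v=\sum_y v(y)g(y)h(y)$ on real functions. For $1\le i\le n$, let $F_i$ be the space of functions that do not depend on coordinate $i$. Let $F_0$ be the space of constants. These spaces do not depend on $v$.

Let $K_i^v$ be the orthogonal projection onto $F_i$. The constant that best fits $g$ on the pair $\{y,y^i\}$ is its weighted mean, so

$$(K_i^vg)(y)=\frac{v(y)g(y)+v(y^i)g(y^i)}{v(y)+v(y^i)},\qquad 1\le i\le n. \tag{4}$$

Comparing (4) with the transition probabilities gives

$$P=\frac12I+\frac1{2n}\sum_{i=1}^nK_i^\pi. \tag{5}$$

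Thus $P$ is self-adjoint and positive semidefinite for $\langle\cdot,\cdot\rangle_\pi$. In particular, the chain is reversible with stationary distribution $\pi$.

### B. The Approximation Algorithm

Given integers $N$ and $T$, the algorithm $\mathcal D$-BNRAS performs the following cycle for $k=p+1,\dots,n$.

1) Fix $x_1,\dots,x_{k-1}$. Make $N$ independent runs of $\mathcal{MC}$ on the remaining nodes, each of $T$ transitions from an arbitrary fixed state.
2) Let $x_k$ be a most frequent final value of $X_k$, and let $\mu_k\ge\frac12$ be its relative frequency.

The output is $w(x_1,\dots,x_n)/\prod_{k>p}\mu_k$.

### C. Convergence Bounds for $\mathcal{MC}$

*Theorem 2:* For every $g:\Omega\to\mathbb R$,

$$\operatorname{Var}_\pi(g)\le2n\mathcal D\,\langle g,(I-P)g\rangle_\pi.$$

*Proof:* For $0\le i\le n$, consider the least-squares error

$$R_i(v)=\min_{h\in F_i}\sum_y v(y)\bigl(g(y)-h(y)\bigr)^2=\langle g,(I-K_i^v)g\rangle_v. \tag{6}$$

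We claim that

$$R_0(w)\ \le\ R_0(q)\ \le\ \sum_{i=1}^nR_i(q)\ \le\ \mathcal D\sum_{i=1}^nR_i(w). \tag{7}$$

The minimum in (6) is nondecreasing in $v$, and $R_i(cv)=cR_i(v)$ for $c>0$. The outer inequalities therefore follow from Lemma 1.

For the middle inequality, (4) shows that $K_i^q$ averages over coordinate $i$ with weights proportional to $u_i(0)$ and $u_i(1)$, whatever the other coordinates are. Hence $K_1^q,\dots,K_n^q$ commute, and their product is $K_0^q$. Being commuting orthogonal projections, they have a common orthonormal eigenbasis. On each basis vector their eigenvalues $a_1,\dots,a_n$ lie in $\{0,1\}$, and so satisfy the union bound $1-\prod_i a_i\le\sum_i(1-a_i)$. Expanding $g$ in this basis proves the middle inequality.

Dividing the two ends of (7) by $\Pr[\xi]$ replaces $w$ by $\pi$. Finally, $R_0(\pi)=\operatorname{Var}_\pi(g)$, and $\sum_{i=1}^nR_i(\pi)=2n\langle g,(I-P)g\rangle_\pi$ by (5). □

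*Corollary 3:* The relative pointwise distance after $T$ transitions satisfies

$$\Delta(T):=\max_{y,z}\left|\frac{P^T(y,z)}{\pi(z)}-1\right|\ \le\ \frac{e^{-T/(2n\mathcal D)}}{\Pi}.$$

*Proof:* The operator $P$ preserves the space of functions of $\pi$-mean zero. By (5) and Theorem 2, its eigenvalues on that space lie in $[0,\,1-1/(2n\mathcal D)]$. The function $g_y=\mathbf 1_{\{y\}}/\pi(y)-1$ has mean zero and squared norm $1/\pi(y)-1\le1/\Pi$. Since $P^T(y,z)/\pi(z)-1=\langle g_y,P^Tg_z\rangle_\pi$, the bound follows from the Cauchy–Schwarz inequality. □

### D. Conductance of $\mathcal{MC}$

Our analysis of the algorithm does not use conductance, but (1) is a special case of Theorem 2. Recall that

$$\Phi=\min_{0<\pi(S)\le1/2}\ \frac1{\pi(S)}\sum_{y\in S,\ z\notin S}\pi(y)P(y,z).$$

*Corollary 4:* The conductance satisfies

$$\Phi\ \ge\ \frac1{4n\mathcal D}\ \ge\ \frac{p_0}{\mathcal D}\ \ge\ \frac{p_0}{2\mathcal D^2}.$$

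*Proof:* Apply Theorem 2 to $g=\mathbf 1_S$. The variance is $\pi(S)(1-\pi(S))\ge\pi(S)/2$, and $\langle g,(I-P)g\rangle_\pi$ is the sum in the definition of $\Phi$. The remaining inequalities hold because $p_0\le1/(4n)$ and $\mathcal D\ge1$. □

### E. Analysis of the Run Time

*Theorem 5:* Let $m=n-p\ge1$ and

$$N=\left\lceil\frac{32m^2}{\epsilon^2}\log\frac{2m}\delta\right\rceil,\qquad T=\left\lceil2n\mathcal D\log\frac{8m}{\epsilon\Pi}\right\rceil.$$

Then $\mathcal D$-BNRAS outputs an $(\epsilon,\delta)$-estimate of $\phi_p$ after $mNT$ transitions, and

$$mNT\ \le\ 13\,(n-p)^3\,\frac{\mathcal D}{\epsilon^2p_0^2}\,\log\frac6{\epsilon\Pi}\,\log\frac2\delta. \tag{8}$$

In particular, the bound (2) holds.

*Proof:* Put $\eta=\epsilon/(8m)$ and $\rho_k=\Pr[x_k\mid x_1,\dots,x_{k-1},\xi]$. By the chain rule, the output equals $\phi_p\prod_{k>p}(\rho_k/\mu_k)$.

Condition on the cycles before cycle $k$. Fixing nodes does not increase $n$, $\mathcal D$, or $1/\Pi$, so Corollary 3 gives $\Delta(T)\le\eta$ in this cycle. By the first bound in (3), except with probability $\delta/m$, the frequency of $X_k=1$ is within $\eta$ of its expectation. It is then within $2\eta$ of the true conditional probability, and the same follows for $X_k=0$.

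Thus, with probability at least $1-\delta$, we have $|\rho_k-\mu_k|\le2\eta$ in every cycle. Since $\mu_k\ge\frac12$, this gives $|\rho_k/\mu_k-1|\le\epsilon/(2m)$, and so

$$\frac1{1+\epsilon}\le1-\frac\epsilon2\le\prod_{k>p}\frac{\rho_k}{\mu_k}\le e^{\epsilon/2}\le1+\epsilon.$$

For (8), the inequalities $2m\le2^n\le1/\Pi$ give

$$N\le\frac{34m^2n}{\epsilon^2}\log\frac2\delta,\qquad T\le6n\mathcal D\log\frac6{\epsilon\Pi}.$$

Multiply these bounds and use $n^2\le1/(16p_0^2)$. □

In choosing $T$, we may replace $\Pi$ by the lower bound $\prod_i\min_s l_i(s)$. The logarithm of its reciprocal is at most linear in the bit length of the tables. Each transition requires only a ratio of products of table entries. Hence, for polynomial $f$, $\mathcal D$-BNRAS is a RAS on $f$-dependence networks that runs in time polynomial in the input length, $1/\epsilon$, and $\log(1/\delta)$.

We introduced $p_0$ in (8) only for comparison with (2). Its absence from $N$ and $T$ matters, because one small prior can make $1/p_0$ exponential in the input length even when $\mathcal D=1$.

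### F. Approximation Without the Chain

The bare existence of a polynomial RAS needs only Lemma 1 and rejection sampling.

*Proposition 6:* An $(\epsilon,\delta)$-estimate of $\phi_p$ can be computed from $\lceil12\mathcal D\epsilon^{-2}\log(2/\delta)\rceil$ evaluations of $w/q$.

*Proof:* Let $A\subseteq\Omega$ be the set of instantiations that agree with $x_1,\dots,x_p$, and let $Q=\sum_{y\in A}q(y)$. We compute $Q$ by multiplying $u_i(0)+u_i(1)$ over the free nodes and $u_i(y_i)$ over the fixed nodes. Draw $y\in A$ with probability $q(y)/Q$, by tossing one independent coin for each free node, and declare a success with probability $w(y)/q(y)$. The overall success probability is $\phi_p/Q$, which is at least $1/\mathcal D$ by Lemma 1. Output $Q$ times the fraction of successes, and apply the second bound in (3) with $\eta=\epsilon/2$. □

Dividing each factor by its maximum is the device of the bounded-variance algorithm [6], [14]. Applying it to every node removes that algorithm's forward sampling, and the bound $1/\mathcal D$ fixes the number of trials in advance. The saving here is modest, and the algorithm of [6] is more general, since it pays only for the query and evidence nodes.

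## IV. Complexity Results

We show that Corollary 4 cannot be improved by more than a constant factor. We also give a short proof of the hardness theorem of [3], which separates approximate from exact inference on these networks.

### A. An Upper Bound on the Conductance

*Proposition 7:* For every $n\ge2$ and $d\ge1$, there is a network on $n$ nodes with $\mathcal D=d$ and $\Phi\le1/(n\mathcal D)$.

*Proof:* Let all nodes other than $X_2$ be fair coins without parents. Let $X_2$ agree with its only parent $X_1$ with probability $d/(d+1)$. With no evidence, $\mathcal D=d$.

The set $S=\{y:y_1=0\}$ has probability $\frac12$, and the chain leaves it only by flipping $X_1$. Splitting according to the value of $X_2$ gives

$$\Phi\le\frac1{2n}\left(\frac d{d+1}\cdot\frac1{d+1}+\frac1{d+1}\cdot\frac d{d+1}\right)=\frac d{n(d+1)^2}\le\frac1{nd}.\qquad\square$$

### B. Complexity of Exact Inference

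As in [3], we weaken the dependencies in Cooper's network for a Boolean formula [2]. In place of interpolation from many inferences, we use one inference and a reduction modulo a large integer, a familiar device in counting complexity [15].

*Theorem 8* [3, Theorem 7]: For every fixed $\alpha>0$, exact inference in networks with $\mathcal D\le1+\alpha$ is #P-hard, and hence NP-hard.

*Proof:* We reduce from counting the satisfying assignments of a 3-CNF formula with $a$ variables and $b$ clauses. Choose an integer $M>\max\{2^a,\ b(1+1/\alpha)\}$ of polynomial bit length.

Each variable becomes a fair coin without parents. Each clause becomes a child of its variables, equal to 1 with probability $(M+1)/(2M)$ if the clause is satisfied and with probability $\frac12$ otherwise. A clause node has $\lambda_i\le M/(M-1)$, so

$$\mathcal D\le(1-1/M)^{-b}\le(1-b/M)^{-1}\le1+\alpha.$$

Let $\chi_j(v)\in\{0,1\}$ indicate whether assignment $v$ satisfies clause $j$. Then

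$$2^a(2M)^b\,\Pr[\text{all clause nodes equal }1]=\sum_{v\in\{0,1\}^a}\ \prod_{j=1}^b\bigl(M+\chi_j(v)\bigr).$$

Modulo $M$, the right side is the number of satisfying assignments. That number is less than $M$, so it is determined by this one inference. □

## V. Conclusion

The dependence value bounds the ratio between a network's joint probability and a product weight. The convergence of the trial generator is governed by least-squares errors, and these change by at most the same ratio. This observation proves the theorem of Dagum and Chavez with a linear dependence on $\mathcal D$. By Proposition 7, a substantially better conductance bound must use information about the network beyond $n$ and $\mathcal D$.
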